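\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}

\title{Three Classes of Congestion Games with Mixed Objectives: Equilibria by a Descending Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldotto, Leder and Skopalik proved that pure Nash equilibria exist, and can be found in polynomial time, in three classes of congestion games with mixed objectives and non-decreasing costs: singleton games, matroid games with pure preferences, and matroid games whose costs have a monotone dependence. Their proof relies on the existence theorem for player-specific matroid congestion games. We give a short direct proof, which also reproves that theorem. It consists of the greedy algorithm and one loop that lowers integer prices.
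\end{abstract}

\section{Introduction}

Users of shared resources may care about their total delay, about their worst bottleneck, or about both. Feldotto, Leder and Skopalik~\cite{FLS16} capture this with \emph{congestion games with mixed objectives}, where each player minimizes her own convex combination of a sum and a maximum. Their main existence theorem~\cite[Theorem~1]{FLS16} names three classes of such games in which a pure Nash equilibrium exists and can be computed efficiently. Best responses can cycle even in singleton games~\cite{FLS16}, so the potential argument of Rosenthal~\cite{RO73} is not available. They reduce the theorem to results on player-specific congestion games~\cite{AR09,MI96}. The reduction is short, and the difficulty lies in the cited results.

\medskip
{\bf \noindent Our Contribution.}
We prove all three cases of the theorem, including the polynomial running time, from elementary facts about matroids. Every player is quoted a personal congestion level for every resource, and she picks a basis greedily as if these levels were true. With $n$ players, all quotes start at $n$. Whenever the highest quote of a resource exceeds its actual congestion by at least two, we lower that quote by one. When this is no longer possible, the chosen bases form an equilibrium. The process stops after at most $n(n-1)m$ steps, where $m$ is the number of resources, because the quotes only go down.

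\medskip
{\bf \noindent Related Work.}
For player-specific non-decreasing costs, the existence of pure equilibria is due to Milchtaich~\cite{MI96} for singleton games and to Ackermann, R\"oglin and V\"ocking~\cite{AR09} for matroid games. Harks, Klimm and Peis~\cite{HKP} extend it to integral polymatroids under a regularity condition on the costs. Feldotto et al.~\cite[Theorem~9]{FLS17} treat matroid games with player-specific monotone aggregation functions, and Takazawa~\cite[Theorem~4.1]{TA24} extends the first two cases of the theorem to player-specific mixed costs. Both arguments again reduce to additive games.

The simplest complete proof that we know of is thus the reduction of~\cite{FLS16} followed by the insertion argument of~\cite{AR09,HKP}. That argument raises the ranks of the players one unit at a time and repairs the equilibrium after each increase by a chain of best responses. It needs two reoptimization lemmas, one for a change of rank and one for a change of cost, an invariant along the chain, and a measure of progress which shows that the chain ends. The proof below has no truncated matroids, no intermediate equilibria and no repair chains. It needs one invariant, and its termination is immediate.

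Several ingredients are borrowed. Adjusting personal prices in one direction under substitutable demand is the method of Kelso and Crawford~\cite{KC82}, which builds on deferred acceptance~\cite{GS62}. The substitutability of the greedy choice, part~1 of Lemma~\ref{greedy}, underlies Fleiner's work on stable matchings in matroids~\cite{FL03}. Part~2 is a small variation of Gale's optimality theorem for the greedy basis~\cite{GA68}. Bogomolnaia and Moulin~\cite{BM23} read congestion as a price, common to all agents, in their study of competitive assignments. The weights that we use in the three cases are those of~\cite{FLS16}. To our knowledge, the new part is the rule for lowering quotes, together with the observation that it ends in a Nash equilibrium.

\medskip
{\bf \noindent Preliminaries.}
We follow the notation of~\cite{FLS16}. A \emph{congestion game with mixed objectives} has players $N=\{1,\dots,n\}$ and a set $R$ of $m$ resources. Player $i$ has a non-empty family $\Sigma_i$ of non-empty subsets of $R$, her strategies, and a preference value $\alpha_i\in[0,1]$. Resource $r$ has non-decreasing latency and bottleneck cost functions $\ell_r,e_r:N\to\mathbb{R}$. In a state $S=(S_1,\dots,S_n)$ with $S_i\in\Sigma_i$, the congestion $n_r(S)$ is the number of players who use $r$, and player $i$ pays
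\[
c_i(S)=\alpha_i\sum_{r\in S_i}\ell_r(n_r(S))+(1-\alpha_i)\max_{r\in S_i}e_r(n_r(S)).
\]
We write $(B,S_{-i})$ for $S$ with $S_i$ replaced by $B$. The state $S$ is a \emph{pure Nash equilibrium (PNE)} if $c_i(S)\le c_i(B,S_{-i})$ for all $i\in N$ and $B\in\Sigma_i$.

In a \emph{matroid game}, each $\Sigma_i$ is the family of bases of a matroid on $R$. In a \emph{singleton game}, all strategies have one element, so it is a matroid game in which all ranks are one. \emph{Pure preferences} means that every $\alpha_i$ is $0$ or $1$. A \emph{monotone dependence} means that $e_r=f\circ\ell_r$ for all $r\in R$ and one non-decreasing function $f:\mathbb{R}\to\mathbb{R}$.

A set $X$ \emph{spans} an element $r$ of a matroid if adding $r$ does not increase the rank of $X$. We use three standard facts. A superset of $X$ spans everything that $X$ spans. A maximal independent subset of $X$ spans the same elements as $X$. A set that spans $k$ independent elements has size at least $k$.

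For statements on running time, the preference and cost values are given as rational numbers, and independence in each matroid can be tested in polynomial time. This includes games whose strategies are listed explicitly.

\section{Existence of Pure Nash Equilibria}

A player faces congestion $n_r(S)$ on a resource that she uses, and $n_r(S)+1$ on a resource that she might join. Suppose that she chose her basis under quotes that all lie between these two numbers. Then the resources she took are no more expensive than she was told, and the others are no cheaper, so she has no reason to change. The proof constructs such quotes.

\begin{theorem}[Feldotto, Leder and Skopalik~\cite{FLS16}]
\label{main}
Let $\Gamma$ be a congestion game with mixed objectives that belongs to one of the following classes:
\begin{enumerate}
\item singleton games,
\item matroid games with pure preferences,
\item matroid games whose cost functions have a monotone dependence.
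\end{enumerate}
Then $\Gamma$ has a pure Nash equilibrium, and one can be found in polynomial time.
\end{theorem}

\begin{proof}
We first record two properties of the greedy algorithm. Given a matroid on $R$ and weights $w\in\mathbb{R}^R$, it scans the resources in order of non-decreasing weight, with ties broken by a fixed numbering of $R$. It keeps a resource if the kept set stays independent, and rejects it otherwise. The kept resources always form a maximal independent subset of the scanned ones. Hence the output $G(w)$ is a basis. Moreover, a resource is rejected exactly if its kept predecessors span it or, equivalently, if the set of all its predecessors spans it.

\begin{lemma}
\label{greedy}
\hfill
\begin{enumerate}
\item If $w'_r\le w_r$ and $w'_s=w_s$ for all $s\ne r$, then $G(w')\subseteq G(w)\cup\{r\}$.
\item If $v\in\mathbb{R}^R$ satisfies $v\le w$ on $G(w)$ and $v\ge w$ outside $G(w)$, then $G(w)$ minimizes both $\sum_{r\in B}v_r$ and $\max_{r\in B}v_r$ over all bases $B$.
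\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lemma]
\hfill
\begin{enumerate}
\item A resource $s\neq r$ loses none of its predecessors when $w$ is replaced by $w'$. So if it was rejected before, it is still rejected.

\item A rejected resource $r$ is spanned by its kept predecessors $s$, and these satisfy $v_s\le w_s\le w_r\le v_r$. Hence, for every $t$, the set $G_t=\{s\in G(w)\mid v_s\le t\}$ spans all resources $r$ with $v_r\le t$. If $t$ is the $k$-th smallest $v$-value in a basis $B$, then $G_t$ spans $k$ independent elements, so $|G_t|\ge k$. Thus, for every $k$, the $k$-th smallest $v$-value in $G(w)$ is at most the $k$-th smallest in $B$. Both claims follow.\qedhere
\end{enumerate}
\end{proof}

\noindent\emph{The auction.}
Define non-decreasing functions $w_{i,r}:N\to\mathbb{R}$ by
\[
w_{i,r}=\alpha_i\ell_r+(1-\alpha_i)e_r\quad\text{in cases 1 and 2},
\qquad
w_{i,r}=\ell_r\quad\text{in case 3}.
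\]
We maintain a \emph{quote} $x_{i,r}\in N$ for every player $i$ and resource $r$. The quotes determine a state $S$, in which $S_i$ is the greedy basis of player $i$'s matroid for the weights $(w_{i,r}(x_{i,r}))_{r\in R}$. We start with all quotes equal to $n$ and repeat the following step as long as possible.

\begin{quote}
Pick a resource $r$ whose highest quote $h=\max_j x_{j,r}$ is at least $n_r(S)+2$. For one player $i$ with $x_{i,r}=h$, set $x_{i,r}=h-1$ and recompute $S_i$.
\end{quote}

Since $h\ge2$, the $nm$ quotes stay in $N$. So there are at most $n(n-1)m$ steps, each with one run of the greedy algorithm, and the running time is polynomial.

We claim that at all times \emph{the quotes of each resource differ by at most one, and none is below the congestion of that resource}. This holds at the start. In a step, the quotes of $r$ stay in $\{h-1,h\}$, and all other quotes are unchanged. Only player $i$ can change her basis, and by part~1 of Lemma~\ref{greedy} the only resource she can gain is $r$. So the congestion of $r$ is now at most $(h-2)+1=h-1$, and no other congestion has increased. This proves the claim.

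By the claim and the stopping rule, the final quotes and the final state $S$ satisfy
\begin{equation}
\label{between}
n_r(S)\le x_{i,r}\le n_r(S)+1\qquad\text{for all } i\in N,\ r\in R.
\end{equation}

\noindent\emph{The final state is a PNE.}
Fix a player $i$, and let $v_r$ be the weight of $r$ at the congestion that she would face on it:
\[
v_r=\begin{cases}
w_{i,r}(n_r(S)) & \text{if } r\in S_i,\\
w_{i,r}(n_r(S)+1) & \text{if } r\notin S_i.
\end{cases}
\]
By~\eqref{between}, we have $v_r\le w_{i,r}(x_{i,r})$ for $r\in S_i$ and $v_r\ge w_{i,r}(x_{i,r})$ for $r\notin S_i$. By part~2 of Lemma~\ref{greedy}, $S_i$ minimizes both $\sum_{r\in B}v_r$ and $\max_{r\in B}v_r$ over all $B\in\Sigma_i$. In the three cases, the cost $c_i(B,S_{-i})$ equals
\begin{enumerate}
\item $\sum_{r\in B}v_r$, because $B$ has one element;
\item $\sum_{r\in B}v_r$ if $\alpha_i=1$, and $\max_{r\in B}v_r$ if $\alpha_i=0$;
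\item $\alpha_i\sum_{r\in B}v_r+(1-\alpha_i)f(\max_{r\in B}v_r)$, because $f$ is non-decreasing.
\end{enumerate}
Each expression is non-decreasing in the sum and in the maximum, so it is minimized by $B=S_i$.
\end{proof}

We remark that the proof never compares the costs of two different players. It therefore applies unchanged if the non-decreasing functions $\ell_r$, $e_r$ and $f$ depend on the player. With $\alpha_i=1$ for all $i$, this gives the existence and polynomial-time computation of a PNE in player-specific singleton and matroid congestion games with non-decreasing costs~\cite{AR09,MI96}, on which the original proof rests.

The changes of strategy during the auction need not be improvement steps of $\Gamma$. The results of~\cite{FLS16} on improvement dynamics are separate from Theorem~\ref{main}, and we do not reprove them.

\section{Conclusions}
In all three classes, an equilibrium is obtained by lowering personal quotes until each equals the congestion or exceeds it by one. The matroid structure is used only through two properties of a player's choice: a lower quote for one resource attracts her to no other resource, and her choice remains optimal when the chosen resources get cheaper and the others more expensive. It would be interesting to know which other objectives admit a choice rule with both properties.

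\end{document}
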